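\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On Leadership Emergence in Opinion Dynamics:\\ A Short Proof via an Invariant Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a social group, a firmly held opinion can earn influence, and influence in turn protects that opinion from peer pressure. Alutto, Zino, Johansson, and Fontan modeled this feedback on a row-stochastic network, with opinions in $[-1,1]$ and leadership levels in $[0,1]$. Their main theorem says that an agent becomes a leader if its initial opinion, its initial leadership, and its reward for conviction are jointly strong enough. We give a short, self-contained proof of the full theorem. Two linear differential inequalities confine the state to a box, and the second of them also gives convergence. Under the same hypotheses, the proof yields an explicit exponential rate and shows that the condition on the neighbors' initial opinions is redundant.
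\end{abstract}

\section{Introduction}

Models of opinion dynamics describe how repeated interactions change the beliefs of a group~\cite{proskurnikov2017}. In Taylor's model~\cite{taylor1968} and in its discrete-time analogue, the Friedkin--Johnsen model~\cite{friedkin1990}, each agent balances the views of its neighbors against an anchor of its own. The balance is fixed in advance, so these models do not explain how some agents come to lead.

Several works let influence evolve. In reflected appraisal models, for instance, social power is updated along a sequence of issues~\cite{jia2015}. Alutto, Zino, Johansson, and Fontan~\cite{alutto2026a} turned the weight of the anchor in Taylor's model into a state variable, called leadership. In~\cite{alutto2026b}, they let it obey a replicator equation~\cite{taylor1978} and obtained, as their main result, sufficient conditions for an agent's leadership to tend to one~\cite[Theorem~1]{alutto2026b}. Their proof, the only earlier one we know of, has two stages. The first shows that the agent's opinion never crosses a threshold that moves with the neighbors' opinions. It differentiates the threshold along the network dynamics and treats four cases. The second excludes a limiting leadership below one, using monotone convergence, a subsequence of times, and two further cases.

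In this paper, we replace both stages by one pair of inequalities. We bound the strength of the agent's opinion from below by a \emph{constant} that exceeds every possible value of the moving threshold. The invariant region is then a box, and the neighbors matter only through the fact that their opinions lie in $[-1,1]$. On this box, leading pays more than following by a fixed margin, so convergence follows by integration.

The plan of finding an invariant region where leadership grows is taken from~\cite{alutto2026b}, and our constant already occurs inside the estimates there. The new step is to use it as a bound on the opinion itself. Our only tool is Nagumo's classical invariance criterion~\cite{nagumo1942,blanchini1999} in the case of a box (see also~\cite{abate2009}), which~\cite{alutto2026a,alutto2026b} already need for well-posedness. We include its proof, and we assume no result from those two papers.

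Section~\ref{sec:model} recalls the model, and Section~\ref{sec:general} gives the invariance criterion. Section~\ref{sec:results} proves the theorem and ends with a counterexample to the separate statement on followers in~\cite{alutto2026b}. Section~\ref{sec:conclusion} contains closing comments.

\section{Leadership-opinion Model}\label{sec:model}

\subsection{State variables}

There are $n$ agents. Agent $j$ has an opinion $x_j(t)$, a leadership level $y_j(t)$, and a parameter $\rho_j>0$ that weighs its reward for conviction. The influence matrix $W\in\mathbb R^{n\times n}$ is row-stochastic: its entries are nonnegative and each row sums to one. The average opinion seen by agent $j$ is
\[
s_j(x):=\sum\nolimits_{k=1}^n W_{jk}x_k .
\]

\subsection{Coupled dynamics}

Write $a:=x(0)$, and regard $a$ as a fixed parameter of the vector field. After collecting terms, the model of~\cite{alutto2026b} reads
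\begin{equation}\label{eq:model}
\begin{cases}
\dot x_j=(1-y_j)s_j(x)+y_ja_j-x_j,\\[2pt]
\dot y_j=y_j(1-y_j)\bigl(\rho_jx_j^2-(x_j-s_j(x))^2\bigr),
\end{cases}
\end{equation}
for $j=1,\dots,n$. Each opinion relaxes toward a mixture of the local average and the anchor $a_j$. Leadership grows when the payoff $\rho_jx_j^2$ for leading exceeds the payoff $(x_j-s_j(x))^2$ for following. Agent $j$ \emph{emerges as a leader} if $y_j(t)\to1$. We keep the standing assumption of~\cite{alutto2026b}.

\begin{assumption}\label{ass:init}
The state $(x(0),y(0))$ belongs to the box $\mathcal D:=[-1,1]^n\times[0,1]^n$.
\end{assumption}

\section{General results on invariant boxes}\label{sec:general}

Let $\mathcal B=\prod_{k=1}^d[\alpha_k,\beta_k]$, where $\alpha_k\le\beta_k$ are real numbers. A vector field $f$ \emph{points into} $\mathcal B$ if, for all $z\in\mathcal B$ and all $k$, we have $f_k(z)\ge0$ when $z_k=\alpha_k$, and $f_k(z)\le0$ when $z_k=\beta_k$. The next lemma is Nagumo's criterion for a box, proved by the standard truncation argument.

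\begin{lemma}\label{lem:box}
If a $C^1$ vector field $f$ on $\mathbb R^d$ points into $\mathcal B$, then the solution of $\dot z=f(z)$ with $z(0)\in\mathcal B$ exists and lies in $\mathcal B$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\pi:\mathbb R^d\to\mathcal B$ clip each coordinate to its interval. Since $f\circ\pi$ is globally Lipschitz, $\dot z=f(\pi(z))$ has a global solution from the given initial point. Along it, $\dot z_k\ge0$ whenever $z_k\le\alpha_k$, and $\dot z_k\le0$ whenever $z_k\ge\beta_k$. Thus no coordinate leaves its interval. Hence $\pi(z(t))=z(t)$, and $z$ is the unique solution of $\dot z=f(z)$.
\end{proof}

Under Assumption~\ref{ass:init}, the polynomial vector field~\eqref{eq:model} points into $\mathcal D$. Indeed, on $\mathcal D$ we have
\begin{equation}\label{eq:s}
|s_j(x)|\le1,
\end{equation}
so the convex combination $(1-y_j)s_j(x)+y_ja_j$ lies in $[-1,1]$. This gives $\dot x_j\ge0$ at $x_j=-1$ and $\dot x_j\le0$ at $x_j=1$. Also, $\dot y_j=0$ at $y_j\in\{0,1\}$.

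\section{Leadership emergence}\label{sec:results}

\subsection{A sufficient condition for the emergence of leaders}

The main result follows by moving two faces of $\mathcal D$ inward.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:init} hold for the model~\eqref{eq:model}, and let $i$ be an agent with $\rho_i>1$ and
\begin{equation}\label{eq:hyp}
y_i(0)\bigl(1+|x_i(0)|\bigr)>\frac{\sqrt{\rho_i}}{\sqrt{\rho_i}-1}.
\end{equation}
Then $y_i(t)\to1$. More precisely, the constants
\begin{align*}
c&:=y_i(0)\bigl(1+|x_i(0)|\bigr)-1,\\
\lambda&:=y_i(0)\bigl(\rho_ic^2-(1+c)^2\bigr)
\end{align*}
are positive and, for all $t\ge0$,
\begin{equation}\label{eq:rate}
0\le1-y_i(t)\le\bigl(1-y_i(0)\bigr)e^{-\lambda t}.
\end{equation}
\end{theorem}

\begin{proof}
Condition~\eqref{eq:hyp} says that $c>1/(\sqrt{\rho_i}-1)$, so $c$, $y_i(0)$, and $\lambda$ are positive. The model is unchanged by $(x,a)\mapsto(-x,-a)$, so we may assume $a_i\ge0$. Then $c\le a_i$, because $y_i(0)\le1$, and the initial state lies in the box
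\[
\mathcal B:=\{(x,y)\in\mathcal D:\ x_i\ge c,\ y_i\ge y_i(0)\}.
\]
At every point of $\mathcal B$, the bound $s_i(x)\ge-1$ gives
\begin{equation}\label{eq:x}
\dot x_i\ge y_i(1+a_i)-1-x_i\ge c-x_i,
\end{equation}
and the bound $|x_i-s_i(x)|\le x_i+1\le(1+c)x_i/c$ gives
\begin{equation}\label{eq:y}
\dot y_i\ge y_i(1-y_i)\frac{x_i^2}{c^2}\bigl(\rho_ic^2-(1+c)^2\bigr)\ge\lambda(1-y_i).
\end{equation}
Hence $\dot x_i\ge0$ on the face $x_i=c$, and $\dot y_i\ge0$ on the face $y_i=y_i(0)$. Every other face of $\mathcal B$ lies in the corresponding face of $\mathcal D$, so the vector field points into $\mathcal B$. By Lemma~\ref{lem:box}, the solution stays in $\mathcal B$, and~\eqref{eq:y} holds for all $t\ge0$. Therefore $e^{\lambda t}(1-y_i(t))$ is nonnegative and non-increasing, which proves~\eqref{eq:rate}.
\end{proof}

\subsection{Recovering the original statement}

For $\rho_i>1$, the theorem in~\cite{alutto2026b} is phrased with the moving thresholds
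\begin{align*}
u_i(x)&:=\frac{-s_i(x)+\sqrt{\rho_i}\,|s_i(x)|}{\rho_i-1},\\
\ell_i(x)&:=\frac{-s_i(x)-\sqrt{\rho_i}\,|s_i(x)|}{\rho_i-1},
\end{align*}
and the regions
\begin{align*}
\Omega_i^+&:=\{(x,y)\in\mathcal D:\ x_i>u_i(x)\},\\
\Omega_i^-&:=\{(x,y)\in\mathcal D:\ x_i<\ell_i(x)\}.
\end{align*}

\begin{corollary}[{\cite[Theorem~1]{alutto2026b}}]\label{cor:original}
Let Assumption~\ref{ass:init} hold for the model~\eqref{eq:model}, and let $i$ be an agent with $\rho_i>1$ and $x_i(0)\in(-1,1)$. Suppose that, with either the upper or the lower sign throughout, $(x(0),y(0))\in\Omega_i^\pm$ and
\begin{equation}\label{eq:original}
y_i(0)>\frac1{\rho_i-1}\max\Bigl\{\pm\frac{\sqrt{\rho_i}-1}{x_i(0)},\,
\frac{\sqrt{\rho_i}(1+\sqrt{\rho_i})}{1\pm x_i(0)}\Bigr\}.
\end{equation}
Then $\lim_{t\to\infty}y_i(t)=1$.
\end{corollary}

\begin{proof}
Keep only the second entry of the maximum. Since $\rho_i-1=(\sqrt{\rho_i}-1)(\sqrt{\rho_i}+1)$ and $0<1\pm x_i(0)\le1+|x_i(0)|$, we obtain~\eqref{eq:hyp}, and Theorem~\ref{thm:main} applies.
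\end{proof}

\begin{remark}
The condition on $\Omega_i^\pm$ and the first entry of the maximum are consequences of~\eqref{eq:hyp}. Suppose that $\rho_i>1$, that~\eqref{eq:hyp} holds and, by symmetry, that $x_i(0)\ge0$. The invariance of $\mathcal B$ and~\eqref{eq:s} give
\[
x_i(t)\ge c>\frac1{\sqrt{\rho_i}-1}\ge u_i(x(t)),\qquad t\ge0.
\]
So the solution starts and remains in $\Omega_i^+$, whatever the neighbors' initial opinions are. This also recovers~\cite[Proposition~1]{alutto2026b}. Moreover,
\[
y_i(0)x_i(0)\ge c>\frac1{\sqrt{\rho_i}+1}=\frac{\sqrt{\rho_i}-1}{\rho_i-1},
\]
which accounts for the first entry in~\eqref{eq:original}. Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:original} cover the same agents, except that the former also allows $x_i(0)=\pm1$. In both, the hypotheses can be met only if $\rho_i>4$, since the left side of~\eqref{eq:hyp} is at most $2$.
\end{remark}

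\subsection{On the conditions for followers}

A complementary statement, \cite[Theorem~2]{alutto2026b}, asserts that $\lim_{t\to\infty}y_j(t)<1$ for certain agents $j$ outside a nonempty set $\mathcal L$ of agents covered by Corollary~\ref{cor:original}. We do not reprove it, because it fails as stated. Set
\[
\sigma:=\sum_{i\in\mathcal L}W_{ji}x_i(0),\qquad
\theta:=1-(1-\varepsilon)\sum_{i\in\mathcal L}W_{ji}.
\]
Its conditions are that, for some $\varepsilon>0$ and $m\in(0,1]$,
\begin{gather*}
-m<x_j(0)<0,\qquad \theta-m<\sigma<-\theta,\\
\rho_jm^2<(\theta+\sigma+m)^2.
\end{gather*}

For a counterexample we start from a consensus, as is done for the earlier model in~\cite[Corollary~5]{alutto2026a}. Take $n=2$, $W_{12}=W_{21}=1$, and
\[
x(0)=(-\tfrac12,-\tfrac12),\quad y(0)=(\tfrac9{10},\tfrac12),\quad \rho=(25,\tfrac12).
\]
Agent $1$ satisfies~\eqref{eq:hyp}, since $\frac{27}{20}>\frac54$, while $\rho_2<1$. Hence $\mathcal L=\{1\}$. For $j=2$, $\varepsilon=\frac14$, and $m=1$, we get $\sigma=-\frac12$ and $\theta=\frac14$. The three conditions read $-1<-\frac12<0$, $-\frac34<-\frac12<-\frac14$, and $\frac12<\frac9{16}$, and all are true. Yet both opinions stay at $-\frac12$, so $\dot y_2=y_2(1-y_2)/8$ and $y_2(t)\to1$.

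The argument in~\cite{alutto2026b} squares the bound $|x_j-s_j(x)|\ge-(\theta+\sigma+m)$, whose right side is negative here. This has no bearing on the theorem about leaders.

\section{Conclusion}\label{sec:conclusion}

The leader emergence theorem of~\cite{alutto2026b} follows from the inequalities $\dot x_i\ge c-x_i$ and $\dot y_i\ge\lambda(1-y_i)$ on a single box. For an agent with $\rho_i>1$ that satisfies~\eqref{eq:hyp}, they give an exponential bound that does not depend on the network. The condition is only sufficient, as agent $2$ in the example shows. It remains to describe the agents who become leaders through the support of their neighbors.

\end{document}
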